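# Reoptimizing the Relaxed Metric Traveling Salesman (Path) Problem within 1 + Ω(β/log n) Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We are given an optimal Hamiltonian $s$–$t$ path of a complete graph on $n$ nodes. One edge becomes more expensive, and the $\beta$-triangle inequality, $\beta\ge1$, holds before and after the change. D'Andrea, Forlizzi and Proietti approximate the new optimum within $1+2\beta$. We show that the ratio $1+a\beta/\log n$ is NP-hard to achieve, for an absolute constant $a>0$. The same holds for cycles, and for the insertion or deletion of one node. Hence, unless P = NP, no algorithm that runs in polynomial time uniformly in $\beta$ has ratio $o(\beta/\log\log\beta)$. Under the Exponential Time Hypothesis, a $(1+\varepsilon)$-approximation requires time doubly exponential in $\beta/\varepsilon$, already for $\beta=1$. For the edge-increased path problem we show that this is nearly the exact limit: time $n^{2^{O(\beta\log(2\beta)/\varepsilon)}}$ suffices for $0<\varepsilon\le1$.

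## 1 Introduction

Stability of approximation [11] asks how the guarantee of an algorithm deteriorates as its inputs move away from a well-behaved class. For routing problems, that class is usually the metric one. A complete graph with non-negative costs $c$ is *$\beta$-metric* if
$$c(u,v)\le\beta\,(c(u,z)+c(z,v))$$
for all distinct $u,v,z$. The inequality is called *strengthened* for $\beta<1$ and *relaxed* for $\beta>1$.

For the Traveling Salesman Problem (TSP), the right rate of deterioration is known. Bender and Chekuri [3] gave a $4\beta$-approximation and showed that a ratio of $1+\Omega(\beta)$ is NP-hard to achieve. Recent bounds for the strengthened case are in [15]. We ask how much of this difficulty survives when an optimal solution of an almost identical instance is supplied. We treat both the TSP and its version with prescribed endpoints, the Traveling Salesman Path Problem (TSPP).

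### 1.1 Earlier Work on Reoptimizing the TSP

Archetti, Bertazzi and Speranza [1] showed that the TSP remains NP-hard when one node is inserted into or deleted from a solved instance. Böckenhauer et al. [6] did the same for a change of one edge cost, for every $\beta>1/2$. In the metric case, the ratio $4/3$ is attainable for node insertions [2] and for edge changes [4].

D'Andrea, Forlizzi and Proietti [7] studied both sides of $\beta=1$. For fixed $\beta<1$ and node modifications, they gave a PTAS whose only expensive step is an exhaustive search on $O(1/\varepsilon)$ nodes. For the TSPP with $\beta\ge1$ and one edge increase, they obtained the ratio $1+2\beta$ by a local exchange.

The NP-hardness proofs for these reoptimization problems that we know leave a relative gap that is only inverse polynomial in $n$ for fixed $\beta$. Such a gap is compatible with a metric PTAS as fast as the one in [7]. (Hardness of TSP reoptimization is also the subject of [13], whose text was not available to us.)

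### 1.2 Our Results

Our main result, Theorem 1, is that the ratio $1+a\beta/\log n$ is NP-hard to achieve for every rational $\beta\ge1$. It limits both results of [7].

- *The ratio $1+2\beta$ has almost the best order of growth in $\beta$.* If $\beta$ is part of the input, the ratio $o(\beta/\log\log\beta)$ is impossible in polynomial time unless P = NP. For algorithms that only add, subtract and compare costs, as the local exchange does, even $o(\beta)$ is impossible unless P = NP.
- *The fast PTAS does not extend to $\beta=1$.* Under the Exponential Time Hypothesis (ETH) [12], approximation schemes for $\beta\ge1$ need time doubly exponential in $\beta/\varepsilon$.

The reduction passes the effect of one modification down a binary tree of implications, whose weights halve at each level. The leaves switch on a hard formula. The tree weighs only $O(\log n)$ times as much as the formula, and disconnecting a constant fraction of its leaves is expensive at every level.

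Theorem 2 shows that this logarithmic loss is real for the edge-increased TSPP. For fixed $\beta$, and under ETH, the gap $\Theta(1/\log n)$ and the double exponential are both of optimal order. For growing $\beta$, a factor $\log(2\beta)$ remains in the second exponent.

Several ingredients have earlier sources. Planting a known solution in a hard Hamiltonicity instance goes back to Papadimitriou and Steiglitz [16]. Our ladders are the familiar exclusive-or gadgets [10, 17], and our costs are a node-weighted form of the two-valued costs in [3, 17]. The upper bound borrows from Bilò [5] the idea of exchanging growing parts of the old and new optima and averaging. It also uses dynamic programming over sparse distance cuts, as in Traub, Vygen and Zenklusen [18]. As in Li [14], the decomposition occurs only in the analysis.

## 2 Hardness of Reoptimizing the Relaxed Metric TSPP on Single Modifications

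Algorithms are deterministic, and logarithms are binary.

**Definition 1.** *An instance of the edge-increased TSPP (ei-TSPP) consists of*

- *complete graphs $G_o=(V,c_o)$ and $G_m=(V,c_m)$ whose costs differ only on one edge $e$, where $c_o(e)<c_m(e)$;*
- *two nodes $s,t$ and a minimum-cost Hamiltonian $s$–$t$ path $\bar P$ of $G_o$.*

*The task is to find a minimum-cost Hamiltonian $s$–$t$ path of $G_m$.*

We write $\mathrm{OPT}_o$ and $\mathrm{OPT}_m$ for the two optima. In the *node-inserted* and *node-deleted* variants, $G_m$ arises from $G_o$ by adding or removing one node. All three problems also have cycle versions. In this section, a *tour* is a Hamiltonian $s$–$t$ path or a Hamiltonian cycle, as appropriate.

We reduce from the following problem.

**Lemma 1 (Feige [9, Proposition 2.1.2]).** *There is a constant $\gamma>0$ for which the following is NP-hard. Given a CNF formula with three distinct variables in each clause and five occurrences of each variable, distinguish whether it is satisfiable or every assignment falsifies at least a fraction $\gamma$ of its clauses.*

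Our costs come from *leveled graphs*. These are graphs whose nodes have levels in $\{0,\dots,L\}$, with adjacent nodes differing in level by at most one. A node of level $i$ has weight $w=2^{L-i}$. For a leveled graph $\Gamma$, put
$$c(u,v)=\begin{cases}w(u)+w(v)&\text{if }uv\in E(\Gamma),\\[2pt] \tfrac32\beta\,(w(u)+w(v))&\text{otherwise.}\end{cases}\tag{1}$$
Let $\mu=2w(V)$ for cycles and $\mu=2w(V)-w(s)-w(t)$ for paths. Given a tour, a node is *bad* if one of its tour edges is not in $\Gamma$.

**Lemma 2.** *For $\beta\ge1$, the costs (1) are $\beta$-metric. A tour contained in $\Gamma$ costs $\mu$. A tour whose set of bad nodes is $D$ costs at least $\mu+\frac\beta2w(D)$.*

*Proof.* We have $c(u,z)\ge\frac32w(u)$ for all $z\ne u$. For an edge of $\Gamma$ this follows from $w(z)\ge w(u)/2$, and otherwise from $\beta\ge1$. Hence
$$c(u,v)\le\tfrac32\beta\,(w(u)+w(v))\le\beta\,(c(u,z)+c(z,v)).$$
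The sum of $w(u)+w(v)$ over the edges of any tour is $\mu$. Each edge outside $\Gamma$ adds $(\frac32\beta-1)(w(u)+w(v))\ge\frac\beta2(w(u)+w(v))$. □

**The formula.** Let $\varphi$ be as in Lemma 1, with clauses $C_0,\dots,C_{M-1}$, and let $L=\lceil\log M\rceil$. The variables of $\varphi$ get level $L$. For $1\le i<2^{L+1}$, introduce a variable $y_i$ of level $\lfloor\log i\rfloor$. Let $\psi$ consist of:

- the *root clause* $y_1\vee\neg y_1$, of level $0$;
- the clauses $\neg y_{\lfloor i/2\rfloor}\vee y_i$, of level $\lfloor\log i\rfloor$, for $2\le i<2^{L+1}$;
- the clauses $\neg y_{2^L+j}\vee C_j$, of level $L$, for $0\le j<M$.

Each variable has at most five occurrences. The level of a clause exceeds that of each of its variables by $0$ or $1$.

**The graph.** Each variable gets a *ladder* of 75 nodes $p_j,o_j,q_j$, $0\le j\le24$, all of the variable's level. Its edges form the *top path* $p_0\dots p_{24}$, the *bottom path* $q_0\dots q_{24}$, and the *rungs* $p_jo_jq_j$.

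Each clause gets one node of the clause's level. The $h$-th occurrence of a variable, $1\le h\le5$, has the *slot* $\{p_j,p_{j+1}\}$ in its ladder. Here $j=4h$ for a positive occurrence and $j=4h+1$ for a negative one. Both nodes of the slot are joined to the clause node.

Order the ladders by non-decreasing level. Join $p_{24}$ and $q_{24}$ of each ladder to both $p_0$ and $q_0$ of the next. Join a node $s$ of level $0$ to $p_0$ and $q_0$ of the first ladder. Add a path $t_L,\dots,t_0=t$, where $t_i$ has level $i$, and join $t_L$ to $p_{24}$ and $q_{24}$ of the last ladder. Finally, add the edge $ts$.

This defines a leveled graph $\Gamma_o$. Let $z$ be the node of the root clause, and let $e$ be one of the two edges from $z$ to its negative slot. Put $\Gamma_m=\Gamma_o-e$.

A ladder has two zigzag traversals through all its rungs. The *true* one uses $p_jp_{j+1}$ for even $j$ and $q_jq_{j+1}$ for odd $j$. The *false* one does the opposite. A traversal therefore uses the top edge of a slot exactly when the slot's literal is true. That edge can be replaced by a detour through the clause node.

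Setting all $y_i$ to false satisfies $\psi$, whatever the other variables are. This gives an explicit tour in $\Gamma_o$. If $\varphi$ is satisfiable, a satisfying assignment with all $y_i$ true gives a tour in $\Gamma_m$.

For the converse, fix any tour of the complete graph and define bad nodes with respect to $\Gamma_m$. Call a ladder *clean* if it has no bad node.

**Lemma 3.** *The variable of each clean ladder can be given a value such that, whenever the tour joins a slot of this ladder to its clause node, the slot's literal is true.*

*Proof.* Each $o_j$ has degree two, so the tour contains all rungs. For $1\le j\le23$, it thus contains exactly one of $q_{j-1}q_j$ and $q_jq_{j+1}$. Its bottom edges are therefore those of one of the two traversals, and we choose the corresponding value.

Suppose that the literal of the slot $\{p_j,p_{j+1}\}$ is false. Then the tour contains $q_{j-2}q_{j-1}$ and $q_{j+2}q_{j+3}$. Note that $4\le j\le21$, and that neither $p_{j-1}$ nor $p_{j+2}$ belongs to a slot.

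If the tour joins $p_j$ to the clause node, it omits $p_{j-1}p_j$ and so contains $p_{j-2}p_{j-1}$. This closes a 6-cycle through rungs $j-2$ and $j-1$, which is impossible. Joining $p_{j+1}$ to the clause node similarly closes a 6-cycle through rungs $j+2$ and $j+3$. □

**Lemma 4.** *If every assignment falsifies at least $\gamma M$ clauses of $\varphi$, then the set $D$ of bad nodes has weight at least $\gamma M/5$.*

*Proof.* Assign values by Lemma 3, and arbitrarily where the ladder is not clean. Call a clause of $\psi$ *spoiled* if its node is bad or the ladder of one of its variables is not clean. A bad node spoils at most five clauses, none heavier than itself. The spoiled clauses thus weigh at most $5w(D)$.

By Lemma 3, every unspoiled clause is satisfied. If the root clause is unspoiled, then $y_1$ is true: in $\Gamma_m$ the node $z$ has only one edge to its negative slot, so the tour joins it to the positive one.

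For each $j$, consider the *chain* consisting of the root clause, the implications leading from $y_1$ to $y_{2^L+j}$, and the clause $\neg y_{2^L+j}\vee C_j$. If $C_j$ is false, its chain contains a spoiled clause. A clause of level $i$ lies in at most $2^{L-i}$ chains, and this number is its weight. So the spoiled clauses weigh at least $\gamma M$. □

**Theorem 1.** *There is an absolute constant $a>0$ such that, for every rational $\beta\ge1$, it is NP-hard to approximate the ei-TSPP within*
$$1+\frac{a\beta}{\log n},$$
*where both graphs are $\beta$-metric and $n$ is the number of nodes of $G_m$. The same holds for the node-inserted and node-deleted variants, and for the three cycle versions. The reduction takes time polynomial in the lengths of the formula and of $\beta$, and $n$ does not depend on $\beta$.*

*Proof.* Obtain $G_o$ and $G_m$ from $\Gamma_o$ and $\Gamma_m$ by (1). They differ by an increase on $e$. By Lemma 2, both are $\beta$-metric, and the explicit tour in $\Gamma_o$ is optimal for $G_o$.

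The ladders of the $y_i$, the root clause and the implications together weigh $76(L+1)2^L$. The other ladders and clauses weigh $46M$. The remaining nodes weigh less than $3\cdot2^L$. Hence $\mu\le250(L+1)2^L$.

If $\varphi$ is satisfiable, then $\mathrm{OPT}_m=\mu$. In the other case, Lemmas 2 and 4 give $\mathrm{OPT}_m\ge\mu+\beta\gamma M/10$. Since $M>2^{L-1}$ and $n\ge2^{L+1}$,
$$\frac{\mathrm{OPT}_m}{\mu}>1+\frac{\gamma\beta}{5000(L+1)}\ge1+\frac{\gamma\beta}{5000\log n}.$$
We can thus take $a=\gamma/5000$.

For the node modifications, keep $G_m$ and change only the old graph. For insertion, use $\Gamma_m-z$. For deletion, use $\Gamma_o$ with $e$ subdivided by a new node of level $0$. Both are leveled graphs with an explicit tour, which is optimal by Lemma 2. All arguments apply to paths and cycles alike. □

The next two corollaries hold for each of the six problems. By ETH we mean that 3SAT on $N$ variables cannot be decided in time $2^{o(N)}$. Composing the reductions of Lemma 1 and Theorem 1 turns such a formula into an instance with $n\le N^d$ nodes, for an absolute constant $d$.

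**Corollary 1.** *Assume ETH. There is an absolute constant $\delta>0$ such that, for every fixed rational $\beta\ge1$, no approximation scheme achieves the ratio $1+\varepsilon$ in time $n^{O(2^{\delta\beta/\varepsilon})}$.*

*Proof.* Let $\delta=a/(2d)$, and run the scheme with $\varepsilon=a\beta/\lceil d\log N\rceil$. This decides 3SAT in time $n^{O(\sqrt N)}=2^{o(N)}$. □

Say that an algorithm *has ratio $\rho$* if, for every $\beta\ge1$, it is a $\rho(\beta)$-approximation whenever both graphs are $\beta$-metric. A *comparison-addition algorithm* is a Turing machine that accesses the costs through real registers, which it can add, subtract and compare in one step.

**Corollary 2.**

1. *Unless P = NP, no algorithm polynomial in the input length has ratio $o(\beta/\log\log\beta)$.*
2. *Under ETH, no such algorithm has ratio $o(\beta/\log\log\log\beta)$.*
3. *Unless P = NP, no comparison-addition algorithm with $n^{O(1)}$ steps has ratio $o(\beta)$.*

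*Proof.* For part 1, take $\beta=2^n$. For part 2, take $\beta=2^{2^{\lceil\sqrt N\rceil}}$, which gives an instance of length $2^{O(\sqrt N)}$. In both cases, the assumed ratio is eventually below $a\beta/\log n$.

For part 3, treat $\beta$ as a symbol. Each register holds a value $x+y\beta$ whose coefficients have polynomially many bits. Resolving comparisons lexicographically in $(y,x)$ simulates, in polynomial time, the run for all sufficiently large $\beta$. If $\varphi$ is satisfiable, the output costs at most $\rho(\beta)\mu=o(\beta)$, so it lies in $\Gamma_m$. In the other case, $\Gamma_m$ contains no tour by Lemma 4. □

*Remark.* Let $G_o$ be $\beta_o$-metric and $G_m$ be $\beta_m$-metric. Theorem 3 of [7] states the ratio $1+2\min\{\beta_o,\beta_m\}$. The bound $1+2\beta_o$ is correct, but the bound $1+2\beta_m$ fails.

Take $V=\{1,\dots,n\}$ with $n=2h\ge6$, $s=h$, $t=h+1$, and $c_m(u,v)=(u-v)^2$, so that $\beta_m=2$. Let $e=\{1,n\}$ and $c_o(e)=1$. Then $\bar P=(h,\dots,1,n,\dots,h+1)$ is optimal for $G_o$. Each of the three paths considered by Algorithm 2 of [7] has an edge of cost at least $(n-2)^2$. Yet one can go from $h$ to $h-1$ through the lower half, and then from $h+2$ to $h+1$ through the upper half, with steps of length at most 3. Thus $\mathrm{OPT}_m\le9n$.

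## 3 Reoptimizing the Relaxed Metric TSPP in Nearly Matching Time

We now show that Theorem 1 cannot be strengthened much. In this section $\beta=\min\{\beta_o,\beta_m\}\ge1$ and $n\ge3$. Hidden constants are absolute, and running times omit a factor polynomial in the input length. Loops cost zero. To *bypass* a node of degree two is to replace its two edges by one, or to delete its loop.

### 3.1 The Algorithm

A *$Z$-join* is an edge set whose odd-degree nodes are exactly those of $Z$. A connected graph has a $Z$-join for each even set $Z$ of its nodes. For non-negative lengths, a shortest acyclic one can be found in polynomial time [8].

**Definition 2 (Patching Operation).** *The input is a set $X\subseteq V$, an even set $Z\subseteq V$, and a multiset $F_X$ of edges meeting $X$ in which all nodes of $X\setminus Z$ have degree two. All choices below follow a fixed rule.*

1. *For $x\in X$, let $f(x)$ be the cost of the edges of $F_X$ at $x$. Put $f=0$ elsewhere. Find a shortest acyclic $Z$-join $J$ in the complete graph on $X\cup Z$, with lengths $\lambda(x,y)=c_m(x,y)+f(x)+f(y)$.*
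2. *Root the trees of $J$. At each node $v$, pair up the edges to its children, leaving at most one over, and replace each pair $xv,vy$ by $xy$. The result $Q$ is acyclic, has maximum degree at most two, and has the same parities as $J$. So it consists of disjoint paths whose set of ends is $Z$.*
3. *Pair up consecutive interior nodes on each path of $Q$, leaving at most the last one over. Do the same with all nodes of $\bar P$. A union of two matchings is bipartite, so the nodes can be colored red and blue with both colors in every pair.*
4. *Let $B_X$ be the set of blue interior nodes of $Q$. Bypass these in $F_X$, bypass the red interior nodes in $Q$, and return the union of the two results.*

The algorithm has an integer parameter $\kappa$. A set $Y\subseteq V$ is *narrow* if at most $\kappa$ edges of $\bar P$ leave it. A *cover* of $Y$ is a collection of at most $\kappa$ disjoint paths, possibly single nodes, spanning $Y$. Its *type* consists of $Y$ and the pairs of ends of its paths. The algorithm stores the cheapest cover, under $c_m$, found for each type.

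**Algorithm 1.**

1. Record the trivial cover of every single node.
2. Enumerate all inputs $(X,Z,F_X)$ of the patching operation in which $X$ is narrow, $|Z|\le\kappa$, and $F_X$ differs in at most $\kappa$ edges from the edges of $\bar P$ meeting $X$. Patch, and restrict the result to $X$. Insert or delete at most $\kappa$ edges in all possible ways, and record every cover of $X$ obtained.
3. Process the narrow sets $Y$ by increasing size. For every two stored covers whose node sets partition $Y$, add edges between their path ends in all possible ways. Record every cover of $Y$ obtained.
4. Output the stored cover of $V$ by one $s$–$t$ path.

There are $n^{O(\kappa)}$ narrow sets and types, so the running time is $n^{O(\kappa)}$.

### 3.2 Decomposing the Two Optima

Fix an optimal path $P^*$ of $G_m$. Direct $\bar P$ and $P^*$ from $s$ to $t$, and price their arcs by $c_o$ and $c_m$, respectively. Close each with an arc $(t,s)$ of cost zero. This gives directed cycles $T,T'$ with successor maps $\tau,\tau'$. Their multiset union $H$ is 4-regular and costs
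$$W=\mathrm{OPT}_o+\mathrm{OPT}_m\le2\,\mathrm{OPT}_m.$$
From now on, $w(v)$ denotes the total cost of the arcs of $H$ that meet $v$ or an $H$-neighbor of $v$. Each arc is counted for at most eight nodes, so $w(V)\le8W$.

Put $\sigma=\tau^{-1}\circ\tau'$. Let $K$ be the undirected multigraph obtained from $H$ by adding the edges $v\,\sigma(v)$. Its degrees are at most six. Write $\partial Y$ for the number of edges of $K$ leaving $Y$.

**Definition 3.** *The* pieces *of $U\subseteq V$ are the node sets of the components of $K-U$. The* atoms *of $U$ are its pieces and its singletons. The set $U$ has* width $k$ *if $V$ can be split recursively into two parts, ending with the atoms of $U$, so that every set $Y$ that occurs has $\partial Y\le k$.*

The empty set has width $0$. Adding to $U$ at most $j$ nodes from each piece increases its width by at most $6j$, however the old pieces are split into new atoms.

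A *gap* of a set $A$ is a sequence $x_1,\dots,x_q$ of nodes outside $A$ with $x_{i+1}=\sigma(x_i)$ and $\sigma^{-1}(x_1),\sigma(x_q)\in A$. Its *ends* are $x_1$ and $x_q$. We intend to follow $T'$ on $A$ and $T$ elsewhere, and the gaps will mark where this goes wrong.

**Lemma 5.** *Let $U$ have width $k\ge1$, and let $\theta>0$. There are sets $U\subseteq A\subseteq U'$ and, for each piece $X$ of $U'$, a set $S_X\subseteq X$ that is empty or connected in $K$, such that:*

1. *both ends of each gap of $A$ lie in a common $S_X$;*
2. *the union $S$ of the sets $S_X$ has $w(S)\le\theta$;*
3. *$U'$ has width $k+600k\,(w(U'\setminus U)/\theta)^2$.*

*Proof.* Start with $U'=U$. We construct $A$ and $S$ from the current $U'$. If $w(S)>\theta$, we enlarge $U'$ and construct them afresh.

*Constructing $A$.* Begin with $A=U$, and scan each gap $x_1,\dots,x_q$ of $U$. If the current node $x_i$ is in $U'$, add it to $A$ and advance. Otherwise, let $x_j$ be the last node of the gap in the same piece of $U'$ as $x_i$, and skip $x_i,\dots,x_j$. The node $\sigma(x_j)$ is adjacent to that piece and outside it, so it belongs to $U'$.

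The skipped sequences are therefore exactly the gaps of $A$. Each gap of $U$ yields at most one with its ends in a given piece of $U'$. Moreover, each gap of $U$ lies within one piece of $U$ and enters it through its own edge, so such a piece contains at most $k$ gaps. Hence each piece of $U'$ contains at most $2k$ ends of gaps of $A$.

*Constructing $S$.* In each piece $X$ of $U'$, choose a root. Let $d(v)$ be the least total node weight of a path in $K[X]$ from the root to $v$. Let $S_X$ be the union of one such path to each gap end in $X$. For $y\ge0$, define the *level set*
$$N_X(y)=\{v\in X:\ d(v)-w(v)\le y<d(v)\}.$$
A shortest path from the root meets each level set at most once. Hence
$$w(S)\le\sum_X\int_0^\infty\min\{2k,|N_X(y)|\}\,dy.\tag{2}$$

*Enlarging $U'$.* For $h\ge0$, let $E_h$ be the union of all level sets of size at most $2k4^h$. The integral of $|N_X(y)|$ over these levels, summed over $X$, is at most $w(E_h)$. Grouping the levels in (2) by size gives
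$$w(S)\le w(E_0)+\sum_{h\ge1}4^{1-h}w(E_h).$$
If $w(S)>\theta$, some $h$ therefore has $w(E_h)>2^h\theta/5$. Add this $E_h$ to $U'$.

To bound the new width, fix $X$. Choose levels $y_1<\dots<y_p$ whose level sets have size at most $2k4^h$ and cover $E_h\cap X$. Put $Y_i=\{v\in X:d(v)\le y_i\}$, $Y_0=\emptyset$ and $Y_{p+1}=X$. Every edge of $K[X]$ leaving $Y_i$ meets $N_X(y_i)$. So each new piece lies in one *layer* $Y_{i+1}\setminus Y_i$. Also, every node of $E_h$ in this layer belongs to $N_X(y_i)$, and the layer $Y_1$ contains none.

Split the layers off one by one, starting with the last. Then split each layer arbitrarily into its atoms. For every set that occurs, the edges leaving it within $X$ are covered by two of the chosen level sets. The width thus grows by at most
$$12\cdot2k4^h\le600k\,(w(E_h)/\theta)^2.$$
The added sets are non-empty and disjoint. So the process stops, and part 3 follows by summing. □

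### 3.3 Exchanging Parts of the Two Optima

Call $s$, $t$ and the ends of $e$ *special*. On pairs of non-special nodes, $c_o$ and $c_m$ agree and are $\beta$-metric; we write $c$ for their common value. Let $U_0$ consist of all nodes within two edges of a special node in $H$. It has at most 68 nodes, so it has width 408.

**Lemma 6.** *Let $U\supseteq U_0$ have width $k\ge1$, and let $\theta>0$. There is a set $U''\supseteq U$ with the following properties, where $\Delta=w(U''\setminus U)$:*

1. *$U''$ has width $k''=O(k(1+\Delta/\theta)^2)$;*
2. *for every $\kappa\ge k''$, Algorithm 1 returns a path of cost at most $\mathrm{OPT}_m+O(\beta\Delta+\beta^6\theta)$.*

*Proof.* Apply Lemma 5, and let $k'$ be the resulting width of $U'$. Pieces are now pieces of $U'$. We build a path $R$ for $G_m$, and symmetrically a path $R'$ for $G_o$.

*Step 1: Switching.* Let $F$ contain the arcs $(v,\tau'(v))$ for $v\in A$, and the arcs $(v,\tau(v))$ for those $v\notin A$ that are not the first node of a gap.

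A node $\tau(x)=\tau'(\sigma^{-1}(x))$ receives its $T'$-arc exactly if $\sigma^{-1}(x)\in A$. It receives its $T$-arc exactly if $x,\sigma^{-1}(x)\notin A$. So $F$ consists of disjoint directed paths and cycles. Each gap $x_1,\dots,x_q$ accounts for one missing out-arc, at $x_1$, and one missing in-arc, at $\tau'(x_q)$. No others are missing. Add a loop at each isolated node.

For a piece $X$, list $x_1$ and $\tau'(x_q)$ for all gaps with ends in $X$. There are at most $\partial X\le k'$ such gaps. Since distinct pieces are non-adjacent, their lists are disjoint. A node listed twice lies in $X$ and has received a loop. The nodes listed once form an even set $Z_X$, and the sets $Z_X$ partition the degree-one nodes of $F$.

*Step 2: Patching.* Let $F_X$ consist of the edges of $F$ meeting $X$. These sets are disjoint. Replace each by the result of patching $(X,Z_X,F_X)$. We obtain a 2-regular multigraph $F^*$ on $V$. Its *old* edges are the surviving arcs of $F$, and all others are *new*. Let $B=\bigcup_XB_X$.

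A spanning tree of $K[S_X]$, together with the arcs $(x_q,\tau'(x_q))$, connects $Z_X$ inside $X\cup Z_X$. For $v\in X$ we have $c(v,\sigma(v))\le\beta w(v)$, by going through $\tau'(v)$. Also $f(x)\le w(v)$ whenever $x$ is $v$ or an $H$-neighbor of $v$. As degrees are bounded, the shortest $Z_X$-join has $\lambda(J)=O(\beta\,w(S_X))$. Further, $c(Q)\le\beta c(J)$ and $f(B_X)\le\lambda(J)$.

Arcs of $F$ with their tail in a piece belong to $\bar P$. So the coloring ensures that no three consecutive nodes are bypassed, either in $F$ or in $Q$. A new edge thus replaces at most three edges and costs at most $\beta^2$ times their sum. Altogether,
$$f(B)=O(\beta\theta),\qquad c(\text{new edges})=O(\beta^4\theta).\tag{3}$$

*Step 3: Choosing links.* For each cycle of $F^*$ not containing $s$, take the arc by which $P^*$ first enters it. Call these arcs *links*, and let $D$ be the set of their ends. The links form a spanning tree on the cycles. Their tails are distinct, and each cycle contains at most one head.

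Every link has an end outside $A$. Indeed, a link with its tail in $A$ is an arc of $F$ that did not survive, so its head is in $B$.

In each cycle $C$ of $F^*$, we choose a node $z_0$ and an edge $g_1$ at $z_0$.

- Suppose that $C$ is a loop from Step 1 or contains a node of some $Z_X$. In the latter case, it contains both ends of a path of $F$. Either way, it contains the first node of a gap. Let this be $z_0\in S$, and let $g_1$ be a new edge at it.
- Otherwise, $C$ comes from a directed cycle of $F$. That cycle contains a node $z_0\in A$, since $T$ has no proper subcycle and $A\ne\emptyset$. Let $g_1$ be the arc $(z_0,\tau'(z_0))$ if it survives, and the new edge replacing it otherwise. In the first case, $z_0$ is not the tail of a link. In the second, $\tau'(z_0)\in B$.

Call a link *exceptional* if its tail is one of the nodes $z_0$. For such a link, $g_1$ is new. The exceptional links cost at most $w(S)+f(B)=O(\beta\theta)$ in total.

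*Step 4: Merging.* Write $C$ as $z_0,z_1,\dots,z_\ell=z_0$, with edges $g_i=z_{i-1}z_i$. Let $z_j$, $1\le j\le\ell$, be its head; if it has none, take any $j$. Regard each edge as two halves, one at each end. Give each link end a half-edge at its node:

- a tail $z_i$ with $1\le i<j$ takes its half of $g_i$;
- the head $z_j$ takes its half of $g_j$;
- a tail $z_i$ with $j\le i<\ell$ takes its half of $g_{i+1}$;
- a tail $z_0$ takes the other half of $g_1$.

No half is taken twice. Both halves of an edge can be taken only if the edge is $g_1$ and $z_0$ is the tail of an exceptional link.

For each link $(u,v)$, move the half-edge taken at $u$ to $v$, and the one taken at $v$ to $u$. This replaces two edges $uu',vv'$ of different cycles by $vu',uv'$, which merges those cycles. Since the links form a tree, we end with a Hamiltonian cycle.

Every node involved in patching or merging is within two $H$-edges of $V\setminus U_0$, so it is not special. Hence the $\beta$-triangle inequality applies throughout, and the closing arc $(t,s)$ survives. Deleting this arc gives $R$.

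An edge $g$ with one half moved along a link $\alpha$ now costs at most $\beta(c(g)+c(\alpha))$. An edge $g_1$ moved along an exceptional link $\alpha_0$ and another link $\alpha$ costs at most
$$\beta c(\alpha)+\beta^2(c(g_1)+c(\alpha_0)).$$
Thus the factor $\beta^2$ applies only to new edges and exceptional links. Any link, and any old edge at one of its ends, costs at most $w(x)$, where $x$ is an end of the link outside $A$. Each node is an end of at most two links. With (3), we get
$$c_m(R)\le\operatorname{cost}(F)+8\beta\,w(D\setminus U)+O(\beta^6\theta).\tag{4}$$
Here $\operatorname{cost}(F)$ uses the prices of $H$. This is valid because the $T$-arcs of $F$ have their tails outside $U_0$ and so differ from $e$.

*Step 5: Using the old optimum.* Repeat Steps 1–4 with the roles of the two optima exchanged, including in Definition 2. This inverts $\sigma$ and reverses the gaps, but leaves $K$, $w$, $A$ and $S$ unchanged. We obtain $F'$, $D'$ and a path $R'$ satisfying the analogue of (4) under $c_o$.

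Put $U''=U'\cup D\cup D'$. No arc of $H$ belongs to both $F$ and $F'$, so $\operatorname{cost}(F)+\operatorname{cost}(F')\le W$. Adding the two inequalities and using $c_o(R')\ge\mathrm{OPT}_o$ gives
$$c_m(R)\le\mathrm{OPT}_m+O(\beta\Delta+\beta^6\theta).\tag{5}$$

*Step 6: Bounding the width.* Let $Y$ occur in the recursive splitting for $U'$. At most $k'$ arcs of $F$ cross $Y$. An edge of the path system $Q$ of a piece $X$ crosses $Y$ only if one of its ends is separated from $X$. That end is a node $\tau'(x_q)$ of degree one in $Q$, and the arc $(x_q,\tau'(x_q))$ then crosses $Y$ too. So all the systems $Q$ together cross $Y$ at most $k'$ times.

Bypassing creates no additional crossings, so $F^*$ crosses $Y$ at most $2k'$ times. Merging adds at most two crossings per crossing link, so $R$ crosses $Y$ at most $4k'$ times.

Now fix a piece $X$. At most $k'$ cycles of $F^*$ cross $X$. At most $k'$ lie inside $X$, since each of those contains the first node of a gap by Step 3. Hence at most $2k'$ links have their head in $X$. At most $k'$ other links have their tail there. So $|D\cap X|\le5k'$, and likewise for $D'$. Thus $U''$ has width $k''=61k'$, which proves part 1.

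*Step 7: The algorithm does as well as $R$.* Let $\kappa\ge k''$. All sets in the splitting for $U'$ are narrow, and $R$ induces at most $2k'+1$ paths on each.

For a piece $X$ we have $|Z_X|\le2k'$. The set $F_X$ differs from the edges of $\bar P$ meeting $X$ only in arcs entering $X$, missing out-arcs, and loops. These number at most $3k'$. Further, $R[X]$ and $F^*[X]$ differ only in edges at $D\cap X$, which number at most $20k'$. So line 2 of Algorithm 1 records $R[X]$.

By induction over the splitting, the algorithm stores for each of its sets $Y$ a cover with the type of $R[Y]$ and no greater cost. Indeed, the edges of $R$ between the two parts of $Y$ join path ends. They can therefore be added to any two covers of the right types, and yield a cover of the right type. Taking $Y=V$ and using (5) proves part 2. □

**Theorem 2.** *Let $\beta=\min\{\beta_o,\beta_m\}\ge1$. For every integer $r\ge1$, the ei-TSPP can be approximated within $1+O(\beta/r)$ in time $n^{(2\beta)^{O(r)}}$. In particular, for $0<\varepsilon\le1$, the ratio $1+\varepsilon$ is achievable in time $n^{2^{O(\beta\log(2\beta)/\varepsilon)}}$.*

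*Proof.* If $W=0$, apply Lemma 6 to $U_0$ and let $\theta$ tend to zero. Otherwise, put $\theta=8W/(\beta^6r)$. Apply the lemma $r$ times, starting from $U_0$ and continuing each time with the set $U''$.

The resulting values satisfy $\Delta_1+\dots+\Delta_r\le w(V)\le8W$. By the inequality of arithmetic and geometric means, all widths that occur are at most
$$2^{O(r)}\prod_{i=1}^r(1+\Delta_i/\theta)^2\le2^{O(r)}(1+\beta^6)^{2r}=(2\beta)^{O(r)}.$$
Choose this bound as $\kappa$. Some application has $\Delta_i\le8W/r$, and it shows that the output costs at most $\mathrm{OPT}_m+O(\beta W/r)$. Since $W\le2\,\mathrm{OPT}_m$, the claim follows. □

**Corollary 3.** *Fix $\beta\ge1$. For every $\eta>0$, the ei-TSPP can be approximated within $1+O_{\beta,\eta}(1/\log n)$ in time $2^{O(n^\eta)}$. Hence, under ETH, no ratio $1+\omega(1/\log n)$ is NP-hard to achieve.*

*Proof.* Take $r$ to be a sufficiently small multiple of $\log n$, rounded up. Suppose that a polynomial-time reduction from 3SAT had gap $\omega(1/\log n)$ and produced at most $N^{d'}$ nodes. With $\eta=1/(2d')$, we could then decide 3SAT in time $2^{O(\sqrt N)}$. □

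## 4 Conclusion

For the edge-increased TSPP with fixed $\beta\ge1$, the largest NP-hard gap has order exactly $1/\log n$, assuming ETH. Under the same hypothesis, the best running time of an approximation scheme is doubly exponential in $1/\varepsilon$. When $\beta$ is part of the input, polynomial time cannot improve the growth rate of the ratio $1+2\beta$ from [7] by a factor $\omega(\log\log\beta)$, unless P = NP.

We leave open whether the factor $\log(2\beta)$ between Corollary 1 and Theorem 2 can be removed. It arises because the patching operation loses a higher power of $\beta$ than the merging step. We also leave open the corresponding lower bound for a decrease of one edge cost.
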